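\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\pub}{{\mathsf{pub}}}
\newcommand{\priv}{{\mathsf{priv}}}
\newcommand{\instahide}{$\mathsf{InstaHide}$}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of InstaHide's Sample Complexity\\ for Mixtures of Two Private Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

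\begin{document}
\maketitle

\begin{abstract}
InstaHide conceals training images by mixing them and erasing the signs of their pixels. Huang, Song, Tao, Yin, Zhang and Zhuo showed that if the images are Gaussian and every mixture has two private components, then $O(n_\priv\log n_\priv)$ mixtures reveal all $n_\priv$ private images exactly. Their argument relies on covariance estimation for folded Gaussians, a semidefinite program, and Whitney's theorem on line graphs. We give a short, self-contained proof whose only quoted tool is Hoeffding's inequality. One cosine identity does the statistical work, and one union bound supplies every property of the random graph that we need. The proof also reduces the running time from exponential to polynomial.
\end{abstract}

\section{Introduction}

Owners of sensitive data often want to train a common model without showing each other their data. {\instahide} \cite{hsla20} was proposed for this purpose. It releases mixtures of $k_\priv$ private and $k_\pub$ public images, with a random sign on each pixel. The challenge set by its designers used $k_\priv=2$, and Carlini et al.\ \cite{cdg21} broke it with a heuristic attack.

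Rigorous attacks have mainly been studied for Gaussian images. For $k_\priv=2$, Chen, Li, Song and Zhuo \cite{clsz21} recover the pixel magnitudes of a few private images from $O(n_\priv^{4/3})$ mixtures. Huang, Song, Tao, Yin, Zhang and Zhuo \cite{hst20} recover all private images, signs included, from $m=O(n_\priv\log n_\priv)$ mixtures. Theirs is the only proof of this theorem that we know. It imports two algorithms and their analyses from \cite{clsz21}, a fast semidefinite programming (SDP) solver, the connectivity threshold of random graphs, Whitney's theorem, and an algorithm for inverting line graphs. It ends by trying $2^m$ sign patterns for each pixel. One may therefore ask:
\begin{center}
{\it How much of this machinery does exact recovery need?}
\end{center}
We show that all of it can be dropped.

\paragraph{Contributions.} We keep the overall plan of \cite{hst20}, which is to learn the mixing pattern and then solve for the pixels. We carry it out with three elementary arguments.
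\begin{itemize}
\item Cosine is even and bounded. Correlating the cosines of two images therefore ignores the erased signs and concentrates at once. This one statistic replaces both algorithms of \cite{clsz21}.
\item Regard each mixture as an edge between its two private images. A union bound shows that this graph expands. Then every vertex has four neighbors, and this lets us read the graph directly from the overlaps of its edges.
\item The same expansion puts any two edges at a vertex on a short closed walk of even length. One equation along this walk gives their relative sign. This proves uniqueness and removes the exponential search.
\end{itemize}

\subsection{Our result}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $k_\priv=2$ and $0<k_\pub<n_\pub$, and let the images be independent standard Gaussian vectors of dimension $d=\Omega(k_\pub^2\log(n_\pub+n_\priv))$. With high probability, all private images can be computed exactly, in polynomial time, from the public images and $O(n_\priv\log n_\priv)$ mixtures.
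\end{theorem}

The condition $0<k_\pub<n_\pub$ is not written in \cite{hst20}, but the theorem is false without it (Remark~\ref{rem:boundary}).

\subsection{Related work}

\paragraph{Attacks on InstaHide.} The Gaussian model and the subtraction of the public part from the Gram matrix come from \cite{clsz21}. Pairwise overlaps are also the starting point of \cite{cdg21}, and the formulation through line graphs is that of \cite{hst20}. For general $k_\priv$, \cite{cstz22} recovers the mixing pattern from a given overlap matrix by tensor decomposition, and then approximates the magnitudes of heavy pixels.

\paragraph{Covariance and Support Estimation.} Testing one coordinate at a time for membership in a sparse support is standard in sparse PCA \cite{jl09} and sparse phase retrieval \cite{wzg16}. Covariances have been estimated through empirical characteristic functions, for example in \cite{btt19}. Our cosine statistic combines these two ideas.

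\paragraph{Line Graphs.} Identifying vertices with cliques of the line graph is classical \cite{w32,k43}, and \cite{cdg21} does so heuristically. We need only the easy case of minimum degree four, which we prove. Our expansion argument is also of a standard kind.

\paragraph{Signs from Cycles.} The closest precedent for our last step is the work of Gir\~ao, Illingworth, Michel, Powierski and Scott \cite{gim23}. They reconstruct points on a line from a random set of distances by trying all signs on cycles of logarithmic length. Connelly, Gortler and Theran \cite{cgt20} find such cycle relations by lattice reduction, and \cite{abfm14} propagates relative phases through an expander. We adapt the short-cycle idea from differences to sums with known offsets.

\paragraph{Organization.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} gives the theorem, the algorithm and four lemmas, and Section~\ref{sec:conclusion} lists open questions. The remaining proofs are in the appendix.

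\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$, $\one_S$ for the indicator vector of a set $S$, $\one$ for the all-ones vector, and $\col(\A)$ for the column space of $\A$. Absolute values of vectors are entrywise. Logarithms are natural unless a base is shown. A walk may repeat vertices and edges.

\section{Preliminaries}\label{sec:prelim}

The model is that of \cite{clsz21,hst20} with $k_\priv=2$. Put $N=n_\priv$, $n=N+n_\pub$ and $k=k_\pub+2$.

\begin{definition}[Gaussian images]
The matrix $\X\in\R^{d\times n}$ has independent $\mathcal N(0,1)$ entries. Its columns are the images, and its rows are denoted $p_1,\dots,p_d$. The column indices are split into a private set $S_\priv$ of size $N$ and a public set $S_\pub$ of size $n_\pub$.
\end{definition}

\begin{definition}[Synthetic images]
For each $i\in[m]$, choose a uniform pair $e_i\subseteq S_\priv$ and a uniform $k_\pub$-subset $T_i\subseteq S_\pub$. These choices are independent of one another and of $\X$. The $i$-th synthetic image is $|\X w_i|$, where
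\[
w_i=\one_{e_i}/\sqrt2+\one_{T_i}/\sqrt{k_\pub}.
\]
\end{definition}

\begin{definition}[Mixing pattern]
The matrices $\A\in\{0,1\}^{m\times N}$ and $\B\in\{0,1\}^{m\times n_\pub}$ have $i$-th rows $\one_{e_i}$ and $\one_{T_i}$. The multigraph $G$ has vertex set $S_\priv$ and edges $e_1,\dots,e_m$.
\end{definition}

\begin{problem}[Exact recovery]\label{prob:main}
From the public and synthetic images, compute the $N$ private columns of $\X$, in any order.
\end{problem}

As in \cite{hst20}, the data are exact real numbers and arithmetic on them has unit cost. We also charge unit cost for $\cos$ and $\exp$.\footnote{This is only for convenience. They occur only in Lemma~\ref{lem:overlap}, which needs accuracy of order $1/k$. With $M=m+n_\pub$, one can use Taylor polynomials of degree $8M$ on $[-M,M]$ and the value $0$ elsewhere. This adds a bias of $O(\exp(-M))$, absorbed by enlarging the constant $C$, and costs $O(M^2d)$ operations in all.}

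\begin{fact}[Hoeffding \cite{h63}]\label{fact:hoeffding}
The average of $d$ independent random variables in $[-R,R]$ differs from its mean by $\eta$ or more with probability at most $2\exp(-d\eta^2/(2R^2))$.
\end{fact}

\section{Recovering the Private Images by Elementary Means}\label{sec:main}

We state the theorem first and then treat the steps of Algorithm~\ref{alg:main} in order. The steps are combined in Appendix~\ref{app:main}.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N\ge5$, $0<k_\pub<n_\pub$ and $0<\delta<1$. If
\[
d\ge Ck^2\log(n/\delta)\qquad\text{and}\qquad m\ge48N\log(N/\delta),
\]
then Algorithm~\ref{alg:main} solves Problem~\ref{prob:main} with probability at least $1-\delta$, in time
\[
O(m^2d+dn_\pub^2+m^5+mN^2d).
\]
\end{theorem}

Theorem~3.1 of \cite{hst20} asserts recovery with high probability when $d\ge\Omega(\poly(k)\log n)$ and $m\ge\Omega(N\log N)$, in time $O(m^2d+dn_\pub^2+n_\pub^{2\omega+1}+mN^2+2^m mN^2d)$, where $\omega$ is the matrix multiplication exponent. It follows by taking $\delta=N^{-c}$ for any constant $c>0$, since $m^5=O(2^m)$.

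\begin{remark}\label{rem:boundary}
If $k_\pub\in\{0,n_\pub\}$, each pixel has two solutions, and no algorithm achieves exact recovery for large $d$. Our algorithm then finds both solutions; see Appendix~\ref{app:boundary}. The uniqueness argument in \cite[Appendix~D]{hst20} misses these cases because it does not check that a certain linear condition is nontrivial.
\end{remark}

Surplus samples can be discarded, so from now on $m=\lceil48N\log(N/\delta)\rceil$. The hypotheses of Theorem~\ref{thm:main} are in force in all four lemmas.

\begin{algorithm}[ht]
\caption{Recovering the private images}\label{alg:main}
\begin{algorithmic}[1]
\State Find $\B$ and all overlaps $|e_i\cap e_{i'}|$ by correlating cosines. \Comment{Lemma~\ref{lem:overlap}}
\State Find $\A$ from the quadruples of edges with all pairwise overlaps equal to $1$. \Comment{Lemma~\ref{lem:stars}}
\For{each pixel} \Comment{Lemma~\ref{lem:solve}}
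  \State Find the erased signs, up to one common flip, from short closed walks in $G$.
  \State Solve the two resulting linear systems and keep the solution of the consistent one.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Reading overlaps from cosines}

The point of this step is that a public image can be treated as one more synthetic image, whose weight vector is a coordinate vector.

\begin{lemma}[Public supports and private overlaps]\label{lem:overlap}
With probability at least $1-\delta/2$, we can compute $\B$ and all the numbers $|e_i\cap e_{i'}|$ in time $O((m+n_\pub)^2d)$.
\end{lemma}

\begin{proof}
Condition on $w_1,\dots,w_m$. A standard Gaussian vector $p$ satisfies $\E\cos\langle v,p\rangle=\exp(-\|v\|_2^2/2)$. Since $2\cos\alpha\cos\beta=\cos(\alpha+\beta)+\cos(\alpha-\beta)$, the statistic
\[
K(v,w)=\exp\Big(\frac{\|v\|_2^2+\|w\|_2^2}{2}\Big)\cdot\frac1d\sum_{j=1}^d\cos\langle v,p_j\rangle\cos\langle w,p_j\rangle
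\quad\text{has mean}\quad\cosh\langle v,w\rangle .
\]
Let $v$ and $w$ range over the vectors $w_i$, of squared norm $2$, and the vectors $\one_{\{s\}}$ with $s\in S_\pub$, of squared norm $1$. We know $|\X v|$ and $|\X w|$, and cosine is even, so we can compute every $K(v,w)$ in the stated time. Each is an average of $d$ independent terms in $[-8,8]$. By Fact~\ref{fact:hoeffding}, all of them are at distance less than $1/(8k)$ from their means, except with probability $2(m+n)^2\exp(-d/(2^{13}k^2))$. This is at most $\delta/2$ for large $C$, because $\log(m+n)=O(\log(n/\delta))$.

For $\alpha\ge\beta\ge0$ we have $\cosh\alpha-\cosh\beta\ge(\alpha-\beta)^2/2$. So $K(v,w)$ identifies $\langle v,w\rangle$ among any nonnegative candidates spaced at least $1/\sqrt{2k}$ apart: take the candidate whose $\cosh$ is nearest. Apply this first to $\langle w_i,\one_{\{s\}}\rangle\in\{0,1/\sqrt{k_\pub}\}$, which gives every $T_i$. Then apply it to
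\[
\langle w_i,w_{i'}\rangle=|T_i\cap T_{i'}|/k_\pub+|e_i\cap e_{i'}|/2 .
\]
The first term can now be computed in time $O(k)\le O(d)$, and the second lies in $\{0,\frac12,1\}$.
\end{proof}

\subsection{Controlling the mixing pattern}

The next lemma collects everything we use about the random choice of $\A$ and $\B$. Put $\ell=\lceil\log_3N\rceil$.

\begin{lemma}[Typical mixing patterns]\label{lem:pattern}
With probability at least $1-\delta/2$, the following hold.
\begin{itemize}
\item[(a)] Every vertex of $G$ has at least four distinct neighbors.
\item[(b)] For every vertex $u$ and all vertices $v,v'\ne u$, some walk of length $2\ell$ joins $v$ to $v'$ and avoids $u$.
\item[(c)] $\A$ has rank $N$.
\item[(d)] $\col(\B)\not\subseteq\col(\A)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:graph}. Parts (a)--(c) all come from one expansion inequality.

\subsection{Finding the vertices}

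The \emph{star} of a vertex $u$ is the set $\{i:u\in e_i\}$. The columns of $\A$ are the indicator vectors of the stars, so it is enough to list the stars. Three distinct pairs that meet one another may form a triangle, but four must share a vertex. This gives the following lemma, also proved in Appendix~\ref{app:graph}.

\begin{lemma}[Stars from overlaps]\label{lem:stars}
If (a) holds, then $\A$ can be computed from the numbers $|e_i\cap e_{i'}|$, up to the order of its columns, in time $O(m^5)$.
\end{lemma}

\subsection{Restoring the signs}

Fix a pixel, that is, a row $p=(z,q)$ of $\X$ with private part $z$ and public part $q$. Put
\[
b=\sqrt{2/k_\pub}\,\B q,\qquad t=\A z+b .
\]
Then $t_i=\sqrt2\langle w_i,p\rangle$. Thus we know $b$ and $|t|$, and we want $z$.

\begin{lemma}[Solving for a pixel]\label{lem:solve}
Fix $\A$ and $\B$ satisfying (b)--(d). Almost surely, $z$ can be computed from $\A$, $b$ and $|t|$ in time $O(mN^2)$, after $O(m^2\ell)$ preprocessing that depends only on $\A$.
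\end{lemma}

The idea is that the alternating sum of the entries of $\A z$ vanishes around a closed walk of even length. Suppose that the walk passes through $u$ only once. If we guess exactly one of the two signs at $u$ wrongly, the Gaussian variable $z_u$ no longer cancels, and we detect the error. Appendix~\ref{app:solve} has the proof.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Exact recovery from $O(n_\priv\log n_\priv)$ mixtures of two private images has an elementary proof and takes polynomially many arithmetic operations. Regression with hidden signs is shown in \cite{hst20} to be hard in the worst case. Lemma~\ref{lem:solve} shows that the noiseless instances produced by the Gaussian model are easy. We leave two questions.
\begin{itemize}
\item Our sign test checks an exact equality. How much noise can a polynomial-time attack tolerate with the same number of samples?
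\item Is there a substitute for short closed walks when $k_\priv\ge3$?
\end{itemize}

\appendix
\section*{Appendix}

\paragraph{Roadmap.} Appendix~\ref{app:graph} proves the two lemmas on the mixing pattern, and Appendix~\ref{app:solve} proves the lemma on signs. Appendix~\ref{app:main} deduces the theorem. Appendix~\ref{app:boundary}, which the proof does not use, justifies Remark~\ref{rem:boundary}.

\section{Proofs of Lemmas~\ref{lem:pattern} and~\ref{lem:stars}}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Let $\Gamma(S)$ be the set of vertices, inside or outside $S$, that have a neighbor in $S$. We first show that with probability at least $1-\delta/4$,
\begin{equation}\label{eq:expand}
|\Gamma(S)|\ge\min\{4|S|,\,3N/4\}\qquad\text{for all }S\subseteq S_\priv .
\end{equation}
Fix $S$ of size $s\ge1$ and $U$ of size less than $\min\{4s,3N/4\}$. There are $r>N/4$ vertices outside $U$, and in particular $r\ge2$. So at least $s(r-1)/2\ge sN/16$ of the $\binom N2$ pairs join a vertex of $S$ to a vertex outside $U$. Hence
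\[
\Pr[\Gamma(S)\subseteq U]\le\exp(-sm/(8N))\le(\delta/N)^{6s}.
\]
For each $s$ there are at most $N^s\cdot N^{4s}$ choices of $(S,U)$. Thus \eqref{eq:expand} fails with probability at most $\sum_{s\ge1}(\delta/N)^s\le\delta/4$. Now condition on any $\A$ for which \eqref{eq:expand} holds.

(a) Apply \eqref{eq:expand} to a single vertex, noting that $3N/4>3$.

(b) Let $R_h$ be the set of endpoints of walks of length exactly $h$ that start at $v$ and avoid $u$. Then $R_0=\{v\}$ and $R_{h+1}=\Gamma(R_h)\setminus\{u\}$. By \eqref{eq:expand} and induction, $|R_h|\ge\min\{3^h,3N/4-1\}$. As $N\ge5$, this gives $|R_\ell|>N/2$. The same holds for walks from $v'$, so the two sets of endpoints meet.

(c) If $\A z=0$, then $z$ takes opposite values at the ends of each edge. By (b) it is constant, and so it is zero.

(d) Choose $N$ linearly independent rows of $\A$. If $\B=\A Q$ for some matrix $Q$, then the corresponding $N$ rows of $\B$ determine $Q$, and hence the other $m-N$ rows of $\B$. But the rows of $\B$ are independent and uniform over $\binom{n_\pub}{k_\pub}\ge2$ values. So (d) fails with probability at most $2^{N-m}\le\delta/4$.
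\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stars}]
For every quadruple of edges whose pairwise overlaps all equal $1$, record the set of edges that meet all four. We claim that the recorded sets are exactly the stars.

Write two edges of the quadruple as $\{u,v\}$ and $\{u,v'\}$. A third edge that avoids $u$ would have to be $\{v,v'\}$. The overlaps of the fourth edge with these three would then sum to an even number, rather than to $3$. So all four edges contain $u$, and their other endpoints are distinct. An edge avoiding $u$ meets at most two of them, so the recorded set is the star of $u$. By (a), every star is recorded and different vertices have different stars.

To avoid duplicates, skip any quadruple contained in a set already recorded. Each of the at most $m^4$ quadruples costs $O(m)$ time.
\end{proof}

\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}

\begin{proof}
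A standard Gaussian vector almost surely avoids any fixed finite union of proper subspaces. In particular no $t_i$ is zero. Let $\sigma_i$ be the sign of $t_i$.

\emph{Relative signs.} Let $e_i=\{u,v\}$ and $e_{i'}=\{u,v'\}$, where possibly $v=v'$. Together with the walk from (b), they form a closed walk of even length $L=2\ell+2$. Let its edges have indices $i_1=i,i_2,\dots,i_L=i'$. Only the first and last contain $u$. By exhaustive search, find $\tau\in\{\pm1\}^L$ such that
\begin{equation}\label{eq:walk}
\sum_{r=1}^L(-1)^r\big(\tau_r|t_{i_r}|-b_{i_r}\big)=0 .
\end{equation}
The true signs $\tau_r=\sigma_{i_r}$ are a solution: each bracket is then the sum of $z$ over the two ends of an edge, and the alternating sum telescopes. For any solution $\tau$, subtracting its equation from that of the true signs gives
\[
\sum_{r\in F}(-1)^r\,t_{i_r}=0,\qquad\text{where } F=\{r:\tau_r\ne\sigma_{i_r}\}.
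\]
For each fixed set $F\subseteq[L]$ containing exactly one of $1$ and $L$, this sum is a linear form in $p$ in which $z_u$ has coefficient $\pm1$. Almost surely none of these finitely many forms vanishes. Therefore every solution of \eqref{eq:walk} satisfies $\tau_1\tau_L=\sigma_i\sigma_{i'}$.

\emph{The common sign.} By (b), $G$ is connected, and hence so is its line graph. Comparing signs along a spanning tree of the line graph gives the unordered pair $\{t,-t\}$. Now solve the two linear systems
\[
\A x=t-b\qquad\text{and}\qquad\A x=-t-b .
\]
By (c), the first has the unique solution $x=z$. Since $-t-b=-\A z-2b$, the second is solvable only if $\B q\in\col(\A)$. By (d), this confines $q$ to a proper subspace, so almost surely the second system has no solution.

\emph{Running time.} The tree and the $m-1$ walks depend only on $\A$. Each walk is found in time $O(m\ell)$ by computing the sets $R_h$ from the proof of (b). For a given pixel, each of the $m-1$ searches costs $O(2^LL)=O(N^{\log_34}\log N)=O(N^2)$, and Gaussian elimination costs $O(mN^2)$.
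\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:overlap} and~\ref{lem:pattern} both hold. We then obtain $\B$ and, by Lemma~\ref{lem:stars}, the matrix $\A$ with its columns in some order. The true pair $(\A,\B)$ is independent of $\X$, so the exceptional events of Lemma~\ref{lem:solve} for the $d$ pixels have total probability zero. Outside them we recover the private part of every row of $\X$. The same column order is used for every row, so the output consists of the private images. The three steps take time $O((m+n_\pub)^2d)$, $O(m^5)$ and $O(m^2\ell+mN^2d)$, which gives the stated bound.
\end{proof}

\section{The Two Boundary Cases}\label{app:boundary}

Let $k_\pub\in\{0,n_\pub\}$. When $k_\pub=0$, all public terms are omitted and $\|w_i\|_2=1$. In both cases $b=\beta\one$ for a scalar $\beta$ determined by $q$. Since $\A\one=2\cdot\one$, the reflection $z\mapsto-z-\beta\one$ sends $t$ to $-t$ and leaves the data unchanged. Only part (d) of Lemma~\ref{lem:pattern} is lost, so the two linear systems in Appendix~\ref{app:solve} return exactly the pair $\{z,-z-\beta\one\}$.

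No algorithm can reliably choose between the two. Suppose that it is given $\A$, $\B$, the public images, and this unordered pair for every pixel. These determine the synthetic images. The reflection preserves Lebesgue measure, so the conditional probabilities of the two candidates are proportional to their Gaussian densities, and both are positive. The best guess for one pixel is therefore right with some probability $\rho<1$ that does not depend on $d$ or $m$. The pixels are independent and there are $N!$ column orders, so exact recovery has probability at most $N!\,\rho^d$. This tends to $0$ as $d\to\infty$.

\end{document}
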